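\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\ub}{\overline{u}}

\title{Sharp estimates for the state attained by finite element controls
  in distributed elliptic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the distributed control of the Poisson equation with $L^2$
regularization, linear finite elements on quasi-uniform meshes and the
choice $\varrho=h^4$ are known to give, on convex domains, a discrete state
within $O(h^s)$ of a target of smoothness $s\le2$. We ask how close the
exact solution of the state equation comes to the target when the computed
control is inserted. On Lipschitz polygons and polyhedra with singularity
exponent $\lambda\in(1/2,1]$, where $\lambda=1$ in the convex case, we prove
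that the worst-case distance has the exact order
$\ell^s+h^{2\lambda}\ell^{s-1-\lambda}$, $\ell=\max\{h,\varrho^{1/4}\}$, for
$0\le s\le2$, $0<\varrho\le1$ and small $h$. Non-convex polyhedra whose
leading edge and vertex exponents coincide are excluded. On non-convex
domains, $\varrho=h^4$ therefore produces unbounded states for some targets,
although the discrete states converge. For $s\le1+\lambda$ the best
worst-case rate is obtained with $\varrho=h^{8\lambda/(1+\lambda)}$, which is
$h^{16/5}$ on the L-shaped domain. The computed control minimizes the exact
cost functional up to a uniform factor if and only if
$\varrho\gtrsim h^{4\lambda}$. The order $h^s$ is recovered, with
$\varrho=h^4$ and diagonal preconditioning, by a local post-processing or,
on polygons, by one additional basis function per re-entrant corner.
\end{abstract}

\noindent\textbf{Keywords:} Elliptic optimal control, $L^2$ regularization,
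non-convex domains, pollution effect, two-sided error estimates.

\smallskip
\noindent\textbf{MSC:} 49M25, 35J05, 65N15, 65N30, 65N22

\section{Introduction}
Given a target $\ub\in L^2(\Omega)$ and a regularization parameter
$\varrho\in(0,1]$, we study the minimization of
\begin{equation}\label{cost}
  \mathcal J(u,z)=\frac12\,\|u-\ub\|^2+\frac\varrho2\,\|z\|^2
\end{equation}
over all states $u\in H^1_0(\Omega)$ and controls $z\in L^2(\Omega)$ with
\begin{equation}\label{state}
  -\Delta u=z\quad\mbox{in }\Omega,\qquad u=0\quad\mbox{on }\partial\Omega .
\end{equation}
Here $\Omega\subset\mathbb R^d$, $d=2,3$, is a bounded polygonal or
polyhedral Lipschitz domain, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$
are the norm and the inner product of $L^2(\Omega)$. The minimizer is
denoted by $(u_\varrho,z_\varrho)$. Let $V_h\subset H^1_0(\Omega)$ be the
space of continuous, piecewise linear functions on a quasi-uniform mesh of
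size $h$. If \eqref{state} is replaced by its Galerkin approximation, the
minimizer $(u_{\varrho h},z_{\varrho h})$ belongs to $V_h\times V_h$ and
satisfies, for all $v_h,q_h\in V_h$,
\begin{equation}\label{fem}
  \langle\nabla u_{\varrho h},\nabla v_h\rangle
  =\langle z_{\varrho h},v_h\rangle,\qquad
  \varrho\,\langle\nabla z_{\varrho h},\nabla q_h\rangle
  +\langle u_{\varrho h},q_h\rangle=\langle\ub,q_h\rangle .
\end{equation}

Building on the regularization error estimates of \cite{NS}, Langer,
L\"oscher, Steinbach and Yang \cite{LLSY} showed that $\varrho=h^4$ yields
$\|u_{\varrho h}-\ub\|\le c\,h^s\|\ub\|_{X^s}$, where
\[
  X^s=[L^2(\Omega),H^1_0(\Omega)]_s\quad(0\le s\le1),\qquad
  X^s=H^1_0(\Omega)\cap H^s(\Omega)\quad(1<s\le2).
\]
They also showed that, for this choice, diagonal preconditioners suffice to
solve \eqref{fem} in optimal complexity. For $s>1$ their proof, like the one
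for the mass-lumped scheme in \cite{lump}, needs a convex or smooth domain.

The function $u_{\varrho h}$, however, is only what the discrete model
predicts. Whoever applies the computed control to the system \eqref{state}
obtains the \emph{attained state} $y_{\varrho h}\in H^1_0(\Omega)$, defined by
$-\Delta y_{\varrho h}=z_{\varrho h}$. The question of this paper is whether
$y_{\varrho h}$ is close to the target as well, and whether $\varrho=h^4$ is
the right choice for this purpose. This does not follow from the convergence
of the finite element method, because the controls are unbounded as
$h\to0$ when the target is rough. We therefore consider
\[
  \mathcal E_s(\varrho,h)=\sup_{0\ne\ub\in X^s}
  \frac{\|y_{\varrho h}-\ub\|}{\|\ub\|_{X^s}},
  \qquad\mbox{and we set}\qquad \ell=\max\{h,\varrho^{1/4}\}.
\]
Let $\lambda\in(1/2,1]$ be the singularity exponent of $\Omega$, see
Section~\ref{sec:reg}. It equals $1$ for convex domains, and $\pi/\omega$
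for a non-convex polygon with largest angle $\omega$. For non-convex
polyhedra we assume that the leading edge and vertex exponents differ.
We first show that the estimate of \cite{LLSY} holds without convexity, so
the discrete state gives no warning of re-entrant corners. For the attained
state, our main result is the two-sided estimate
\begin{equation}\label{intro}
  \mathcal E_s(\varrho,h)\simeq\ell^s+h^{2\lambda}\,\ell^{s-1-\lambda},
  \qquad 0\le s\le2,\quad 0<\varrho\le1,
\end{equation}
on every sufficiently fine quasi-uniform mesh. It confirms $\varrho=h^4$ on
convex domains. On non-convex domains this choice loses exactly the factor
$h^{\lambda-1}$, and convergence for all targets in $L^2(\Omega)$ requires
$\varrho\gtrsim h^{8\lambda/(1+\lambda)}$. We also prove that the worst ratio
of $\mathcal J(y_{\varrho h},z_{\varrho h})$ to the minimal cost has the
exact order $1+h^{4\lambda}/\varrho$.

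The mechanism behind \eqref{intro} is the pollution effect. For the Poisson
equation on a non-convex polygon with a fixed right-hand side, Wahlbin
\cite{Wahlbin} showed that the order $h^{2\lambda}$ in $L^2$ cannot be
improved. In regularization theory it is classical that an operator error
of size $O(\sqrt\varrho)$ is harmless, see \cite{PV} and
\cite[Chapter~5]{EHN}. This settles the upper bound for convex domains. In
general it suggests $\varrho=h^{4\lambda}$ with the rate $h^{\lambda s}$,
which by \eqref{intro} is not the best one if $\lambda<1$ and $s>0$. The
quasi-best approximation results of \cite{GKVW} are explicit in $\varrho$,
but they concern the discrete state and adjoint. The control recovery in
\cite[Section~2.3]{nested} is analyzed under an approximation assumption
for the adjoint problem which, for the Poisson equation on quasi-uniform
meshes, amounts to $H^2$ regularity. We are not aware of earlier two-sided
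estimates for the attained state on non-convex domains.

Section~\ref{sec:reg} provides the regularity estimates that we need.
Section~\ref{sec:fem} contains the proof of \eqref{intro}, and
Section~\ref{sec:choice} its consequences for the choice of $\varrho$,
together with the result on the cost functional. In
Section~\ref{sec:robust} we describe two modifications which restore the
order $h^s$ and keep the diagonal preconditioners. Open questions are
collected in Section~\ref{sec:concl}.

\section{Regularity estimates}\label{sec:reg}
The meshes are conforming and simplicial. Every element has diameter at most
$h$ and contains a ball of radius $\kappa h$, with fixed $\kappa>0$, and we
assume $h\le h_0(\Omega,\kappa)\le1$. The constants in $\lesssim$, $\gtrsim$
and $\simeq$ depend only on $\Omega$, $\kappa$ and $s$. We write
$\|\cdot\|_D$ for the norm of $L^2(D)$, and we extend functions in
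$H^1_0(\Omega)$ by zero. Let $A=-\Delta$ with domain
$D(A)=\{w\in H^1_0(\Omega):\Delta w\in L^2(\Omega)\}$. Let $Q_h$ be the
$L^2$ projection and $R_h$ the Ritz projection onto $V_h$. We use the
standard estimates \cite{BS}
\begin{equation}\label{standard}
  \|\nabla v_h\|\lesssim h^{-1}\|v_h\|,\qquad
  \|v-Q_hv\|+h\,\|\nabla(v-Q_hv)\|\lesssim h^k\|v\|_{X^k},\quad k=1,2,
\end{equation}
for $v_h\in V_h$ and $v\in X^k$, and the interpolation inequality
\begin{equation}\label{interp}
  \|v\|_{X^s}\lesssim\|v\|^{1-s/2}\,\|v\|_{X^2}^{s/2},\qquad v\in X^2 .
\end{equation}
We begin with a smoothing operator of partition of unity type,
cf.\ \cite{MB}.

\begin{lemma}\label{lem:smooth}
For every $t>0$ there is a linear operator $\Pi_t:L^2(\Omega)\to X^2$ with
\begin{equation}\label{smooth}
  \|f-\Pi_tf\|+t^2\,\|\Pi_tf\|_{X^2}\lesssim t^s\,\|f\|_{X^s}
  \qquad\mbox{for } f\in X^s,\ 0\le s\le2 .
\end{equation}
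\end{lemma}

\begin{proof}
Fix a small $t_0=t_0(\Omega)$. For $t>t_0$ we take $\Pi_t=0$. For $t\le t_0$,
let $\phi_i$ be the tensor product quadratic B-splines on the Cartesian grid
of width $t$ whose supports meet $\overline\Omega$. Let $B_i$ be the ball of
radius $10t$ concentric with $\operatorname{supp}\phi_i$. Choose a simplex
$T_i\subset\overline\Omega\cap B_i$ containing a ball of radius $\gtrsim t$;
for $t=h$ we take a mesh element. Let $\mathbb P_i$ consist of the affine
functions which vanish on all closed faces of $\Omega$ (sides, if $d=2$)
that meet $\operatorname{supp}\phi_i$. With the $L^2(T_i)$ projection $P_i$
onto $\mathbb P_i$, we set
\begin{equation}\label{Pi}
  \Pi_tf=\sum_i\phi_i\,P_if .
\end{equation}
Each term is of class $C^{1,1}$ and vanishes on $\partial\Omega$. We have
$\sum_i\phi_i=1$ in $\Omega$, $|D^k\phi_i|\lesssim t^{-k}$ for $k\le2$, and
$\|P_if\|_{B_i}\lesssim\|f\|_{T_i}$. Inverse inequalities for affine
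functions and the bounded overlap of the $B_i$ give \eqref{smooth} for $s=0$.

Let $1\le s\le2$, and let $\tilde f\in H^s(\mathbb R^d)$ be a bounded
extension of $f$. The numbers $\epsilon_i=t^s|\tilde f|_{H^s(B_i)}$ satisfy
$\sum_i\epsilon_i^2\lesssim t^{2s}\|f\|_{X^s}^2$. By the Bramble--Hilbert
lemma, see \cite{DS} for fractional $s$, there are affine functions $p_i$ with
\begin{equation}\label{BH}
  \|\tilde f-p_i\|_{B_i}+t\,\|\nabla(\tilde f-p_i)\|_{B_i}\lesssim\epsilon_i .
\end{equation}
If a face $\Gamma$ meets $\operatorname{supp}\phi_i$, then $\Gamma\cap B_i$
contains a $(d-1)$-dimensional ball of radius $\gtrsim t$, on which
$\tilde f=0$. By the scaled trace inequality,
$|p_i|+t|\nabla_\Gamma p_i|\lesssim t^{-d/2}\epsilon_i$ on this ball, where
$\nabla_\Gamma$ is the tangential gradient. If all such faces lie in one
plane, we subtract from $p_i$ its composition with the orthogonal projection
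onto that plane. Otherwise two of them are not parallel, since $t_0$ is
small. Then the full gradient obeys the same bound, and we replace $p_i$ by
zero. Thus \eqref{BH} holds with some $p_i\in\mathbb P_i$, and
$P_if-p_i=P_i(f-p_i)$ implies
$\|\tilde f-P_if\|_{B_i}\lesssim\epsilon_i$. Now \eqref{smooth} follows from
\[
  f-\Pi_tf=\sum_i\phi_i\,(f-P_if),\qquad
  D^2\Pi_tf=D^2\sum_i\phi_i\,(P_if-P_jf)\quad
  \mbox{on }\Omega\cap\operatorname{supp}\phi_j,
\]
because the $H^2$ seminorm is an equivalent norm on $X^2$. The case $0<s<1$
follows by interpolation.
\end{proof}

We now define the singularity exponent; see \cite{Dauge,Grisvard} for
background. Let $\lambda_e=\pi/\omega$, where $\omega$ is the largest interior
angle at a corner ($d=2$) or an edge ($d=3$). Near a vertex of a polyhedron,
$\Omega$ is a cone over a spherical polygon, whose first Dirichlet eigenvalue
we write as $\mu(\mu+1)$ with $\mu>0$. Let $\lambda_v$ be the minimum of
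$\mu+1/2$ over all vertices, and $\lambda_v=\infty$ for $d=2$. We set
\[
  \lambda=1\quad\mbox{if $\Omega$ is convex},\qquad
  \lambda=\min\{\lambda_e,\lambda_v\}\quad\mbox{otherwise}.
\]
A non-convex $\Omega$ has a re-entrant corner or edge, so that
$1/2<\lambda<1$. \emph{Throughout the paper we assume that}
\begin{equation}\label{nonres}
  \lambda_e\ne\lambda_v\qquad\mbox{if $\Omega$ is not convex}.
\end{equation}
This is no restriction for $d=2$. Let $\Sigma$ be the set of corners ($d=2$)
or the union of the closed edges ($d=3$), and let
$\Omega_t=\{x\in\Omega:\operatorname{dist}(x,\Sigma)<t\}$. A fixed fraction
of every ball centered on $\Sigma$ lies outside $\Omega$. Covering $\Omega_t$
by such balls of radius $2t$, we obtain the Friedrichs inequality
\begin{equation}\label{friedrichs}
  \|v\|_{\Omega_t}\lesssim t\,\|\nabla v\|_{\Omega_{2t}},
  \qquad v\in H^1_0(\Omega),\ t>0 .
\end{equation}

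\begin{lemma}\label{lem:harm}
Let $\Omega$ be non-convex and $0<\tau\lesssim1$. If $q\in H^1_0(\Omega)$ is
harmonic in $\Omega_\tau$, then
$\|\nabla q\|_{\Omega_t}\lesssim(t/\tau)^\lambda\,\|\nabla q\|$ for all $t>0$.
\end{lemma}

\begin{proof}
We may assume that $\Omega$ is a cone within distance $2\tau$ of each vertex,
and that $t/\tau$ is small. Near a vertex, placed at the origin, we expand
$q=\sum_kc_k|x|^{\mu_k}\Phi_k(x/|x|)$ in the Dirichlet eigenfunctions of the
cross section. On each truncated cone $|x|<\sigma\le\tau$ the terms are
orthogonal in energy, and their energies are proportional to
$\sigma^{2\mu_k+d-2}$. For $d=2$ we have $\mu_k\ge\lambda$, and the lemma
follows. For $d=3$, with $\delta(x)$ the distance to the vertices, we get
\begin{equation}\label{vertex}
  \|\nabla q\|_{\{\delta<\sigma\}}\le(\sigma/\tau)^{\lambda_v}\|\nabla q\|
  \qquad\mbox{for all }\sigma>0 .
\end{equation}

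Next, let $x_0$ lie on an edge with angle $\omega'$, and let $\Omega$ coincide
with a wedge in $B(x_0,\sigma)$, $\sigma\le\tau$. In cylindrical coordinates
$(r,\theta,x_3)$ we claim that
\begin{equation}\label{edge}
  \|\nabla q\|_{\{r<t\}\cap B(x_0,\sigma/4)}
  \lesssim(t/\sigma)^{\lambda_e}\,\|\nabla q\|_{B(x_0,\sigma)},
  \qquad t\le\sigma .
\end{equation}
Scale to $\sigma=1$ and $\|\nabla q\|_{B(x_0,1)}=1$. Since $|q|$ is
subharmonic in the whole ball, Friedrichs' inequality gives $|q|\lesssim1$
in $B(x_0,3/4)$. Hence $|q|\lesssim U$, where $U$ is harmonic in
$\Omega\cap B(x_0,3/4)$ with boundary values $1$ on the sphere and $0$ on the
faces. By the boundary Harnack principle \cite{JK}, two positive harmonic
functions which vanish on an open part of a Lipschitz boundary have a
bounded quotient near compact subsets of that part. Comparing $U$ with
$r^{\pi/\omega'}\sin(\pi\theta/\omega')$ gives $|q|\lesssim r^{\lambda_e}$ in
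$B(x_0,1/2)$. Caccioppoli's inequality bounds the left-hand side of
\eqref{edge} by
$c\,t^{-1}\|q\|_{\{r<2t\}\cap B(x_0,1/2)}\lesssim t^{\lambda_e}$, as claimed.

There is a $\gamma\in(0,1)$ such that $\Omega$ coincides with a wedge in
$B(x_0,\gamma\delta(x_0))$ for every $x_0\in\Sigma$ other than a vertex. Let
$\sigma_j=2^{-j}\tau$, $\Sigma_0=\Sigma\cap\{\delta\ge\tau\}$, and
$\Sigma_j=\Sigma\cap\{\sigma_j\le\delta<2\sigma_j\}$ for $j\ge1$. If
$\gamma\sigma_j\ge8t$, we cover the $t$-neighborhood of $\Sigma_j$ by the
balls $B(x_0,\gamma\sigma_j/4)$, where $x_0$ runs through a maximal
$\gamma\sigma_j/8$-separated subset of $\Sigma_j$. The balls
$B(x_0,\gamma\sigma_j)$ have bounded overlap, and for $j\ge1$ they lie in
$\{\delta<3\sigma_j\}$. On the rest of $\Omega_t$ we have $\delta\lesssim t$.
Thus \eqref{vertex} and \eqref{edge} give
\[
  \|\nabla q\|_{\Omega_t}\lesssim
  \Big[(t/\tau)^{\lambda_v}+\sum_{j\ge0:\,\gamma\sigma_j\ge8t}
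  (t/\sigma_j)^{\lambda_e}(\sigma_j/\tau)^{\lambda_v}\Big]\|\nabla q\| .
\]
By \eqref{nonres} the sum is geometric with a ratio different from one. Its
first term is $(t/\tau)^{\lambda_e}$, and its last term has the order
$(t/\tau)^{\lambda_v}$.
\end{proof}

The next lemma is a shift theorem at the limiting exponent, in
multiplicative form. For polygons, such results are known in Besov spaces
\cite{BBX}. We give a direct proof by harmonic replacement for both
dimensions. Let
\[
  [w]=\|\nabla w\|^{1-\lambda}\,\|\Delta w\|^\lambda\lesssim\|\Delta w\|,
  \qquad w\in D(A).
\]

\begin{lemma}\label{lem:split}
For $w\in D(A)$ and $t>0$ there is a $v\in X^2$ with
\begin{equation}\label{split}
  \|\nabla(w-v)\|+t\,\|v\|_{X^2}\lesssim t^\lambda\,[w].
\end{equation}
\end{lemma}

\begin{proof}
On convex domains $\|w\|_{X^2}\lesssim\|\Delta w\|$, see \cite{Grisvard}, and
we take $v=w$. Let $\Omega$ be non-convex, $w\ne0$, and
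$\tau=\|\nabla w\|/\|\Delta w\|\lesssim1$, so that
$[w]=\tau^{-\lambda}\|\nabla w\|=\tau^{1-\lambda}\|\Delta w\|$. For $t\ge\tau$
we take $v=0$. Assume now $t<\tau$.

Let $\tau_j=2^{-j}\tau$, and let $b_j\in H^1_0(\Omega_{\tau_j})$ be the weak
solution of $\Delta b_j=\Delta w$ in $\Omega_{\tau_j}$. By
\eqref{friedrichs}, $\|\nabla b_j\|\lesssim\tau_j\|\Delta w\|$. Hence
\[
  w=(w-b_0)+\sum_{j\ge1}(b_{j-1}-b_j)\qquad\mbox{in }H^1_0(\Omega),
\]
where the term with index $j\ge0$ is harmonic in $\Omega_{\tau_j}$ and has
energy norm $\lesssim\tau_j\|\Delta w\|$. Lemma~\ref{lem:harm},
\eqref{friedrichs} and $\lambda<1$ give, for all $\sigma>0$,
\begin{equation}\label{decay}
  \sigma^{-1}\|w\|_{\Omega_\sigma}+\|\nabla w\|_{\Omega_\sigma}
  \lesssim\sigma^\lambda\sum_{j\ge0}\tau_j^{1-\lambda}\,\|\Delta w\|
  \lesssim\sigma^\lambda\,[w].
\end{equation}
A ball centered in $\Omega\setminus\Omega_\sigma$, whose radius is a small
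fixed multiple of $\sigma$, meets at most one face. The local $H^2$ estimates
in the interior and at a flat boundary, together with \eqref{decay}, yield
\[
  \|D^2w\|_{\Omega_{2\sigma}\setminus\Omega_\sigma}\lesssim
  \|\Delta w\|_{\Omega_{4\sigma}\setminus\Omega_{\sigma/2}}
  +\sigma^{\lambda-1}[w].
\]
We sum the squares over $\sigma=2^jt$, $j\ge0$, and use
$\|\Delta w\|\le t^{\lambda-1}[w]$, to obtain
$\|D^2w\|_{\Omega\setminus\Omega_t}\lesssim t^{\lambda-1}[w]$. Let $\chi$ be
smooth, with $\chi=0$ in $\Omega_{2t}$, $\chi=1$ in
$\Omega\setminus\Omega_{4t}$, and $|D^k\chi|\lesssim t^{-k}$. The product rule
and \eqref{decay} with $\sigma=4t$ show that $v=\chi w$ satisfies
\eqref{split}.
\end{proof}

Lemma~\ref{lem:split} with $t=h$, \eqref{standard}, and the Aubin--Nitsche
argument give
\begin{equation}\label{ritz}
  \|\nabla(w-R_hw)\|\lesssim h^\lambda\,[w],\qquad
  \|w-R_hw\|\lesssim h^\lambda\,\|\nabla(w-R_hw)\|,\qquad w\in D(A).
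\end{equation}
The first estimate is sharp on every mesh.

\begin{lemma}\label{lem:wstar}
There is a $w_*\in D(A)$, independent of the mesh, with
\begin{equation}\label{wstar}
  \|\nabla(w_*-R_hw_*)\|\simeq h^\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Only the lower bound remains, and we use that $\nabla R_hw_*$ is piecewise
constant. If $\Omega$ is convex, any $w_*\in C_0^\infty(\Omega)$ which equals
$|x|^2$ on some ball will do. Otherwise let $\zeta=r^\lambda\sin\lambda\theta$
at a corner or edge of largest angle if $\lambda=\lambda_e$. If
$\lambda=\lambda_v$, let $\zeta=|x|^{\lambda-1/2}\Phi_1(x/|x|)$ at a vertex
where the minimum is attained. We set $w_*=\chi\zeta$. The smooth cut-off
function $\chi$ equals one near the corner, an interior point of the edge, or
the vertex, and is supported where $\Omega$ coincides with the corresponding
cone. Then $w_*\in H^1_0(\Omega)$ and
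$\Delta w_*=2\nabla\chi\cdot\nabla\zeta+\zeta\Delta\chi\in L^2(\Omega)$.

The function $\zeta$ is analytic in the open cone and homogeneous of a degree
$\beta\in(0,1)$, so it is not affine on any ball. Consider an element $T$ on
which $\chi=1$ and which touches the apex, or the edge. It contains a ball of
radius $\kappa h/2$ at distance at least $\kappa h/2$ from $\partial\Omega$.
After scaling by $h^{-1}$, and a translation along the edge, the centers of
these balls lie in a fixed compact set. Hence
\[
  \inf_{\mathbf c\in\mathbb R^d}\|\nabla\zeta-\mathbf c\|_T^2
  \gtrsim h^{2\beta+d-2}.
\]
For a corner or a vertex this is $h^{2\lambda}$. For an edge it is
$h^{2\lambda+1}$, and there are $\gtrsim h^{-1}$ such elements.
\end{proof}

\section{Finite element error estimates}\label{sec:fem}
Define $A_h:V_h\to V_h$ by
$\langle A_hv_h,q_h\rangle=\langle\nabla v_h,\nabla q_h\rangle$. Then
$\|\nabla v_h\|^2\le\|v_h\|\,\|A_hv_h\|$, and $A_hR_h=Q_hA$ on $D(A)$. The
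solution of \eqref{fem} is
\[
  u_{\varrho h}=G\ub,\qquad z_{\varrho h}=A_hG\ub,\qquad
  G=(I+\varrho A_h^2)^{-1}Q_h ,
\]
and $G$ is self-adjoint in $L^2(\Omega)$. The eigenvalues of $A_h$ are positive
and $\lesssim h^{-2}$. An eigenfunction expansion gives, for
$f\in L^2(\Omega)$ and $v_h\in V_h$,
\begin{equation}\label{filter}
\begin{gathered}
  \|Gf\|+\ell^2\|A_hGf\|\lesssim\|f\|,\\
  \|v_h-Gv_h\|\le\sqrt\varrho\,\|A_hv_h\|,\qquad
  \|A_hGv_h\|\le\|A_hv_h\|.
\end{gathered}
\end{equation}
We first remove the convexity assumption from \cite[Theorem~1]{LLSY}. The
proof uses neither elliptic regularity nor \eqref{nonres}.

\begin{theorem}\label{thm:discrete}
For $0<\varrho\le1$, $0\le s\le2$ and $\ub\in X^s$ we have
\begin{equation}\label{discrete}
  \|u_{\varrho h}-\ub\|+\ell^2\,\|z_{\varrho h}\|\lesssim\ell^s\,\|\ub\|_{X^s}.
\end{equation}
\end{theorem}

\begin{proof}
For $s=0$ this follows from \eqref{filter}. For $\ub\in X^2$ and
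$q_h\in V_h$, \eqref{standard} gives
\[
  \langle A_hQ_h\ub,q_h\rangle
  =\langle\nabla(Q_h\ub-\ub),\nabla q_h\rangle-\langle\Delta\ub,q_h\rangle
  \lesssim\|\ub\|_{X^2}\|q_h\|,
\]
that is, $\|A_hQ_h\ub\|\lesssim\|\ub\|_{X^2}$. By \eqref{filter}, the function
$r_h=Q_h\ub-u_{\varrho h}$ satisfies
\begin{equation}\label{rh}
  \|r_h\|+\ell^2\|A_hr_h\|\lesssim\ell^2\,\|\ub\|_{X^2}.
\end{equation}
With \eqref{standard} and $h\le\ell$, this proves the case $s=2$. In general
we apply the case $s=0$ to $\ub-\Pi_\ell\ub$ and the case $s=2$ to
$\Pi_\ell\ub$, and use Lemma~\ref{lem:smooth}.
\end{proof}

The attained state differs from the discrete one by
\[
  y_{\varrho h}-u_{\varrho h}=D_hu_{\varrho h},\qquad\mbox{where}\quad
  D_hv_h=A^{-1}A_hv_h-v_h .
\]

\begin{lemma}\label{lem:upper}
For $v_h\in V_h$ we have
\begin{equation}\label{defect}
  \|\nabla A^{-1}A_hv_h\|\lesssim\|\nabla v_h\|,\qquad
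  \|D_hv_h\|\lesssim h^{2\lambda}\,\|\nabla v_h\|^{1-\lambda}\|A_hv_h\|^\lambda .
\end{equation}
Moreover, for $0\le s\le2$ and $\ub\in X^s$,
\begin{equation}\label{upper}
  \|y_{\varrho h}-u_{\varrho h}\|\lesssim
  h^{2\lambda}\,\ell^{s-1-\lambda}\,\|\ub\|_{X^s}.
\end{equation}
\end{lemma}

\begin{proof}
The function $y=A^{-1}A_hv_h$ satisfies
\begin{equation}\label{yQ}
  \langle\nabla y,\nabla\phi\rangle=\langle A_hv_h,Q_h\phi\rangle
  =\langle\nabla v_h,\nabla Q_h\phi\rangle
  \qquad\mbox{for all }\phi\in H^1_0(\Omega).
\end{equation}
Hence $R_hy=v_h$, and $\|\nabla y\|\lesssim\|\nabla v_h\|$ by
\eqref{standard}. Since $D_hv_h=y-R_hy$, \eqref{defect} follows from
\eqref{ritz}. In particular,
\[
  \|D_hv_h\|\lesssim h^{2\lambda}\,\ell^{-1-\lambda}
  \big(\|v_h\|+\ell^2\|A_hv_h\|\big).
\]
With \eqref{filter} this proves \eqref{upper} for $s=0$. With \eqref{rh} it
gives $\|D_hr_h\|\lesssim h^{2\lambda}\ell^{1-\lambda}\|\ub\|_{X^2}$. For $s=2$
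it remains to bound $D_hQ_h\ub$. By \eqref{yQ} and \eqref{standard},
\begin{align*}
  \langle\nabla D_hQ_h\ub,\nabla\phi\rangle
  &=\langle\nabla(Q_h\ub-\ub),\nabla(Q_h\phi-\phi)\rangle
    -\langle\Delta\ub,Q_h\phi-\phi\rangle\\
  &\lesssim h\,\|\ub\|_{X^2}\|\nabla\phi\|.
\end{align*}
The second estimate in \eqref{ritz} now gives
$\|D_hQ_h\ub\|\lesssim h^{1+\lambda}\|\ub\|_{X^2}$, and
$h^{1+\lambda}\le h^{2\lambda}\ell^{1-\lambda}$. The intermediate values of $s$
follow from Lemma~\ref{lem:smooth} as before.
\end{proof}

To show that \eqref{upper} is sharp, we test with $g=Aw_*$, as in the
classical lower bounds for the pollution effect \cite{Wahlbin}. Let
$e=w_*-R_hw_*$. Since
$\langle A^{-1}A_hv_h,g\rangle=\langle A_hv_h,w_*\rangle$ and
$\langle v_h,g\rangle=\langle A_hv_h,R_hw_*\rangle$, we have
\begin{equation}\label{test}
  \langle D_hv_h,g\rangle=\langle A_hv_h,e\rangle,\qquad
  \langle g,e\rangle=\|\nabla e\|^2\simeq h^{2\lambda}.
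\end{equation}
The task is to find a target of size only $\ell^{1+\lambda}$ which still
causes the full error $h^{2\lambda}$ after it has passed through $G$.

\begin{lemma}\label{lem:lower}
Let $\Omega$ be non-convex. For every mesh and every $\varrho\in(0,1]$ there is
a target $\ub\in X^2$ with
\[
  \|y_{\varrho h}-u_{\varrho h}\|\gtrsim h^{2\lambda},\qquad
  \|\ub\|_{X^s}\lesssim\ell^{1+\lambda-s}\quad\mbox{for }0\le s\le2 .
\]
\end{lemma}

\begin{proof}
We choose three constants $K$, $L$ and $\varepsilon$, in this order and
independently of $h$ and $\varrho$.

First we remove from $w_*$ the part which is smooth on the scale $\ell$. Let
$v$ be given by Lemma~\ref{lem:split} for $w_*$ and $t=K\ell$, and let
$w=w_*-v$. Then $\|\nabla w\|\lesssim t^\lambda$,
$\|v\|_{X^2}\lesssim t^{\lambda-1}$ and $\|Aw\|\lesssim1+t^{\lambda-1}$. For
$v_h=R_hw$, \eqref{test}, Galerkin orthogonality and \eqref{standard} give
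\begin{align*}
  \langle D_hv_h,g\rangle=\langle Aw,Q_he\rangle
  &=\|\nabla e\|^2-\langle\nabla(v-Q_hv),\nabla e\rangle
    -\langle Aw,e-Q_he\rangle\\
  &\ge\|\nabla e\|^2-c\,h\,(1+t^{\lambda-1})\,\|\nabla e\|.
\end{align*}
Here $h(1+t^{\lambda-1})\le(h^{1-\lambda}+K^{\lambda-1})h^\lambda$, because
$\ell\ge h$. By \eqref{wstar} and $\lambda<1$, a large $K$ and a small $h_0$
ensure
\begin{equation}\label{step1}
  \|D_hv_h\|\ge c_1h^{2\lambda},\qquad
  \|\nabla v_h\|\lesssim\ell^\lambda,\qquad
  \|A_hv_h\|\lesssim\ell^{\lambda-1},
\end{equation}
with a constant $c_1>0$.

Next we restrict the frequencies. Write $v_h=v_h^-+v_h^0+v_h^+$, where the
three parts belong to the eigenvalues of $A_h$ below, in, and above the
interval $[(L\ell)^{-2},(L/\ell)^2]$, $L\ge1$. Each part inherits the two
upper bounds in \eqref{step1}. In addition,
\[
  \|A_hv_h^-\|\le\frac{\|\nabla v_h\|}{L\ell}\lesssim\frac{\ell^{\lambda-1}}L,
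  \qquad
  \|\nabla v_h^+\|\le\frac\ell L\,\|A_hv_h\|\lesssim\frac{\ell^\lambda}L .
\]
The multiplicative estimate \eqref{defect} therefore gives
\[
  \|D_hv_h^-\|+\|D_hv_h^+\|\lesssim(L^{-\lambda}+L^{\lambda-1})\,h^{2\lambda}.
\]
We fix $L$ so large that $\|D_hv_h^0\|\ge\frac12c_1h^{2\lambda}$. The function
$f=(I+\varrho A_h^2)v_h^0\in V_h$ satisfies $Gf=v_h^0$. As
$\varrho\le\ell^4$, we also have
\[
  \|\nabla f\|\le(1+L^4)\,\|\nabla v_h\|\lesssim\ell^\lambda,\qquad
  \|f\|\le L\ell\,\|\nabla f\|\lesssim\ell^{1+\lambda}.
\]

Finally we smooth $f$, and set $\ub=\Pi_{\varepsilon\ell}f$.
Lemma~\ref{lem:smooth} with $s=1$ gives
$\|f-\ub\|\lesssim\varepsilon\,\ell^{1+\lambda}$ and
$\|\ub\|_{X^2}\lesssim\varepsilon^{-1}\ell^{\lambda-1}$. By \eqref{upper} with
$s=0$, $\|D_hG(f-\ub)\|\lesssim\varepsilon\,h^{2\lambda}$. For a small fixed
$\varepsilon$ we conclude $\|D_hG\ub\|\ge\frac14c_1h^{2\lambda}$ and
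$\|\ub\|\lesssim\ell^{1+\lambda}$. The bound in $X^s$ follows from
\eqref{interp}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\Omega$ be a Lipschitz polygon, or a Lipschitz polyhedron satisfying
\eqref{nonres}. For every quasi-uniform mesh with $h\le h_0$, all
$0<\varrho\le1$ and all $0\le s\le2$,
\begin{equation}\label{main}
  \mathcal E_s(\varrho,h)\simeq\ell^s+h^{2\lambda}\,\ell^{s-1-\lambda},
  \qquad\ell=\max\{h,\varrho^{1/4}\}.
\end{equation}
\end{theorem}

\begin{proof}
The upper bound is the sum of \eqref{discrete} and \eqref{upper}.

To prove $\mathcal E_s\gtrsim\ell^s$, fix $x_0\in\Omega$ and
$0\ne\psi\in C_0^\infty(\mathbb R^d)$, and let
$\ub(x)=(\partial_1\psi)((x-x_0)/t)$ with $t=\varepsilon\ell$. For small
$\varepsilon$ this function is supported in $\Omega$, and
$\|\ub\|_{X^s}\lesssim t^{-s}\|\ub\|$ by \eqref{interp}. Integration by parts,
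\eqref{defect} and \eqref{filter} give
\[
  |\langle y_{\varrho h},\ub\rangle|
  \lesssim t\,\|\nabla y_{\varrho h}\|\,\|\ub\|
  \lesssim t\,\|\nabla u_{\varrho h}\|\,\|\ub\|
  \lesssim\varepsilon\,\|\ub\|^2 .
\]
For a small fixed $\varepsilon$ we obtain
$\|y_{\varrho h}-\ub\|\ge\frac12\|\ub\|\gtrsim\ell^s\|\ub\|_{X^s}$.

If $\lambda=1$, the second term in \eqref{main} is at most the first, and the
proof is complete. If $\lambda<1$, then Lemma~\ref{lem:lower},
\eqref{discrete} and the bound just proved give
$h^{2\lambda}\ell^{s-1-\lambda}\lesssim\mathcal E_s+\ell^s\lesssim\mathcal E_s$.
\end{proof}

\section{Optimal choice of the regularization parameter}\label{sec:choice}
On convex domains Theorem~\ref{thm:main} reads $\mathcal E_s\simeq\ell^s$. For
$s>0$, $\varrho=h^4$ is then, up to a constant, the largest parameter which
gives the order $h^s$. On non-convex domains a different power of $h$
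appears.

\begin{cor}\label{cor:choice}
Let $\Omega$ be non-convex, with \eqref{nonres}, and let
$\varrho_*=h^{8\lambda/(1+\lambda)}$.
\begin{enumerate}
\item[(i)] For $\varrho=h^4$ we have $\mathcal E_s\simeq h^{s-1+\lambda}$. If
  $0\le s<1-\lambda$, then for every sequence of meshes with $h\to0$ there is
  a target $\ub\in X^s$ such that $u_{\varrho h}\to\ub$ in $L^2(\Omega)$,
  whereas $\|y_{\varrho h}\|$ is unbounded.
\item[(ii)] Along a sequence with $h\to0$ and $\varrho\to0$, we have
  $\|y_{\varrho h}-\ub\|\to0$ for all $\ub\in L^2(\Omega)$ if and only if
  $\varrho_*/\varrho$ stays bounded.
\item[(iii)] The best worst-case error is
  \[
    \inf_{0<\varrho\le1}\mathcal E_s(\varrho,h)\simeq
    \begin{cases}
      \mathcal E_s(\varrho_*,h)\simeq h^{2\lambda s/(1+\lambda)},
        &0\le s\le1+\lambda,\\[1mm]
      \mathcal E_s(h^4,h)\simeq h^{s-1+\lambda},&1+\lambda\le s\le2 .
    \end{cases}
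  \]
  For $0<s<1+\lambda$ this order is reached only if $\varrho\simeq\varrho_*$.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\ell_*=\varrho_*^{1/4}=h^{2\lambda/(1+\lambda)}$. Then $\ell_*\ge h$,
$\ell_*/h\to\infty$ as $h\to0$, and \eqref{main} becomes
\[
  \mathcal E_s\simeq\ell_*^s
  \big[(\ell/\ell_*)^s+(\ell/\ell_*)^{s-1-\lambda}\big].
\]
Minimizing over $h\le\ell\le1$ gives (iii). In (i), the norms of the maps
$\ub\mapsto y_{\varrho h}-\ub$ from $X^s$ to $L^2(\Omega)$ tend to infinity,
so the uniform boundedness principle provides the target. The discrete
states converge for every target, by Theorem~\ref{thm:discrete} and the
density of $X^2$ in $L^2(\Omega)$. In (ii), $\mathcal E_0$ is bounded if and
only if $\varrho_*/\varrho$ is, and in that case
$\mathcal E_2=O(\ell^2)\to0$. The Banach--Steinhaus theorem gives the claim.
\end{proof}

If $\varrho$ is a given price of the control, the natural measure of quality
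is the value of the exact cost functional \eqref{cost}. This leads to a third
power of $h$.

\begin{theorem}\label{thm:cost}
Under the assumptions of Theorem~\ref{thm:main},
\begin{equation}\label{ratio}
  \sup_{0\ne\ub\in L^2(\Omega)}
  \frac{\mathcal J(y_{\varrho h},z_{\varrho h})}{\mathcal J(u_\varrho,z_\varrho)}
  \simeq1+\frac{h^{4\lambda}}{\varrho}.
\end{equation}
\end{theorem}

\begin{proof}
The map
$\mathcal N(\ub)=(\|y_{\varrho h}-\ub\|^2+\varrho\|z_{\varrho h}\|^2)^{1/2}$
is a seminorm on $L^2(\Omega)$. Let $m=1+h^{2\lambda}/\sqrt\varrho$. Since
$\sqrt\varrho\le\ell^2\le\ell^{1+\lambda}$, \eqref{discrete} and \eqref{upper}
give $\mathcal N(f)\lesssim m\|f\|$ for $f\in L^2(\Omega)$.

Consider now a target $w\in D(A)$. The pair $(R_hw,Q_hAw)$ is admissible for
the discrete problem. Minimality and \eqref{ritz} thus give
\[
  \|u_{\varrho h}-w\|+\sqrt\varrho\,\|z_{\varrho h}\|
  \lesssim(h^{2\lambda}+\sqrt\varrho)\,\|Aw\|.
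\]
Take $v$ from Lemma~\ref{lem:split} with $t=\ell$. We apply \eqref{discrete}
and \eqref{upper} to $w-v$ with $s=1$ and to $v$ with $s=2$, and find
\begin{equation}\label{reach}
  \|u_{\varrho h}-w\|\lesssim\ell^{1+\lambda}\|Aw\|,\qquad
  \|y_{\varrho h}-u_{\varrho h}\|\lesssim h^{2\lambda}\|Aw\|.
\end{equation}
Hence $\mathcal N(w)\lesssim m\sqrt\varrho\,\|Aw\|$. For an arbitrary target,
\[
  \mathcal N(\ub)\le\mathcal N(\ub-u_\varrho)+\mathcal N(u_\varrho)
  \lesssim m\,\big(\|\ub-u_\varrho\|+\sqrt\varrho\,\|z_\varrho\|\big),
\]
which is the upper bound in \eqref{ratio}.

The quotient is at least one. For the lower bound we may therefore assume
$\varrho\le\varepsilon h^{4\lambda}$ with a small fixed $\varepsilon\le1$, so
that $\ell\le h^\lambda$. Let $\ub=w_*$. Then
$2\mathcal J(u_\varrho,z_\varrho)\le2\mathcal J(w_*,g)=\varrho\|g\|^2$. From
$w_*=e+R_hw_*$ we get
\[
  z_{\varrho h}=A_hGe+Gg,\qquad
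  u_{\varrho h}-w_*=(G-I)e+(G-I)R_hw_* .
\]
With \eqref{test} and the symmetry of $G$, this gives
\begin{align*}
  \langle y_{\varrho h}-w_*,g\rangle
  &=\langle z_{\varrho h},e\rangle+\langle u_{\varrho h}-w_*,g\rangle\\
  &=\|\nabla e\|^2+\langle A_hGe,e\rangle+2\,\langle Gg-g,e\rangle
    +\langle(G-I)R_hw_*,g\rangle .
\end{align*}
The second term is non-negative. The modulus of the third is
$\lesssim h^{2\lambda}\|Gg-g\|$ by \eqref{ritz}. Here $\|Gg-g\|\to0$ as
$\ell\to0$, uniformly in the mesh, by Theorem~\ref{thm:discrete} and density.
By \eqref{filter}, the modulus of the last term is at most
$\sqrt\varrho\,\|g\|^2\le\sqrt\varepsilon\,h^{2\lambda}\|g\|^2$. For small
$\varepsilon$ and $h_0$, \eqref{wstar} therefore implies
\begin{equation}\label{fixed}
  \|y_{\varrho h}-w_*\|\gtrsim h^{2\lambda}
  \qquad\mbox{whenever }\varrho\le\varepsilon h^{4\lambda}.
\end{equation}
For this target the quotient in \eqref{ratio} is
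$\gtrsim h^{4\lambda}/\varrho$.
\end{proof}

The loss is also visible for a familiar target. The first test case in
\cite{LLSY} is the first eigenfunction of the cube, and we consider its
counterpart on a non-convex polygon. At each of the $n$ re-entrant corners,
with angle $\omega_j$, let $\lambda_j=\pi/\omega_j$ and
$\zeta_j=\chi_j\,r^{\lambda_j}\sin\lambda_j\theta$. The cut-off functions
$\chi_j$ are chosen as in Lemma~\ref{lem:wstar}, with disjoint supports. By
\cite[Chapter~4]{Grisvard}, every $w\in D(A)$ can be written as
\begin{equation}\label{grisvard}
  w=v+\sum_{j=1}^nc_j\zeta_j,\qquad v\in X^2,\qquad
  \|v\|_{X^2}+\sum_{j=1}^n|c_j|\lesssim\|\Delta w\|.
\end{equation}

\begin{cor}\label{cor:eigen}
Let $\Omega$ be a non-convex polygon, let $\ub>0$ be its normalized first
Dirichlet eigenfunction, and let $\varrho=h^4$. Then, for $h\le h_0$,
\[
  \|u_{\varrho h}-\ub\|\lesssim h^{1+\lambda},\qquad\mbox{but}\qquad
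  \|y_{\varrho h}-\ub\|\simeq h^{2\lambda}.
\]
\end{cor}

\begin{proof}
The upper bounds follow from \eqref{reach}. The proof of \eqref{fixed} used
only $w_*\in D(A)$ and \eqref{wstar}, so it suffices to verify \eqref{wstar}
for $\ub$. Consider a corner with $\lambda_j=\lambda$. By Hopf's lemma,
$\ub\gtrsim r^\lambda\sin\lambda\theta$ on a small circular arc around it.
Since $\ub$ is superharmonic, this holds in the enclosed sector. The regular
part $v$ in \eqref{grisvard} is $O(r^\beta)$ for every $\beta<1$, by Sobolev's
embedding, and hence $c_j>0$. On a triangle $T$ at this corner, the proof of
Lemma~\ref{lem:wstar} and Poincar\'e's inequality for $\nabla v$ give
$\inf_{\mathbf c}\|\nabla\ub-\mathbf c\|_T\ge c\,h^\lambda-C\,h
\gtrsim h^\lambda$.
\end{proof}

Table~\ref{tab} lists the orders for $\lambda=2/3$. This covers the L-shaped
polygon, and the L-shaped prism, for which $\lambda_v=13/6$. The last column
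refers to the Schur complement
$\mathbf S_h=\mathbf M_h+\varrho\,\mathbf K_h\mathbf M_h^{-1}\mathbf K_h$,
where $\mathbf M_h$ and $\mathbf K_h$ are the mass and stiffness matrices. The
extreme eigenvalues of $A_h$ have the orders $1$ and $h^{-2}$, so that
$\operatorname{cond}(\mathbf M_h^{-1}\mathbf S_h)\simeq1+\varrho h^{-4}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
$\varrho$ & bound \eqref{discrete} & $\mathcal E_s$ & ratio \eqref{ratio}
  & $\operatorname{cond}(\mathbf M_h^{-1}\mathbf S_h)$\\
\hline
$h^4$      & $h^s$      & $h^{s-1/3}$ & $h^{-4/3}$  & $1$\\
$h^{16/5}$ & $h^{4s/5}$ & $h^{4s/5}$  & $h^{-8/15}$ & $h^{-4/5}$\\
$h^{8/3}$  & $h^{2s/3}$ & $h^{2s/3}$  & $1$         & $h^{-4/3}$\\
\hline
\end{tabular}
\caption{Proved orders for $\lambda=2/3$ and the choices $\varrho=h^4$,
$\varrho=\varrho_*$ and $\varrho=h^{4\lambda}$.}\label{tab}
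\end{table}

\section{Robust discretizations and solvers}\label{sec:robust}
On a non-convex domain, no choice of $\varrho$ in \eqref{fem} gives
$\mathcal E_s\lesssim h^s$ for any $s>0$. Moreover, every choice which
converges for all targets destroys the spectral equivalence of
$\mathbf S_h$ and $\mathbf M_h$. We therefore keep $\varrho=h^4$ and change
the way in which the control is obtained. Let $N_h=\dim V_h$.

The first modification leaves \eqref{fem} and its solvers untouched. It
replaces the discrete Laplacian of the computed state by the exact Laplacian
of its smoothed version \eqref{Pi}. The new control is a piecewise polynomial
on a Cartesian grid, and its computation takes $O(N_h)$ operations.

\begin{theorem}\label{thm:post}
Let $\Omega$ be any Lipschitz polygon or polyhedron, and let $\varrho=h^4$.
Let $\tilde z=-\Delta\Pi_hu_{\varrho h}$, and let $\tilde y$ be the solution of
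\eqref{state} for this control. Then
\[
  \|\tilde y-\ub\|+h^2\,\|\tilde z\|\lesssim h^s\,\|\ub\|_{X^s}
  \qquad\mbox{for }\ub\in X^s,\ 0\le s\le2 .
\]
\end{theorem}

\begin{proof}
Since $\Pi_h$ maps into $X^2$, we have
$\tilde y=\Pi_hu_{\varrho h}=\Pi_h(u_{\varrho h}-\ub)+\Pi_h\ub$. By
Lemma~\ref{lem:smooth}, the left-hand side is
$\lesssim\|u_{\varrho h}-\ub\|+h^s\|\ub\|_{X^s}$, and
Theorem~\ref{thm:discrete} applies.
\end{proof}

Theorem~\ref{thm:post} says nothing about the ratio \eqref{ratio}. On polygons
we can make this ratio bounded as well, by adding the singular functions
$\zeta_j$ to $V_h$, as in \cite[Chapter~8]{SF}. Following \cite{BB}, we
subtract their nodal interpolants $I_h\zeta_j$, and set
\[
  V_h^+=V_h+\operatorname{span}\{\psi_1,\dots,\psi_n\},\qquad
  \psi_j=\zeta_j-I_h\zeta_j .
\]
Let $\mathbf M_h^+$ and $\mathbf K_h^+$ be the exactly integrated mass and
stiffness matrices for the nodal basis of $V_h$ together with the $\psi_j$.
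Let $\mathbf S_h^+$ be the corresponding Schur complement.

\begin{theorem}\label{thm:enrich}
Let $\Omega$ be a Lipschitz polygon, $h\le h_0$ and $\varrho=h^4$. Let $z^+$ be
the control given by \eqref{fem} with $V_h^+$ in place of $V_h$, and let
$y^+=A^{-1}z^+$. Then, for $\ub\in X^s$ and $0\le s\le2$,
\begin{equation}\label{enrich}
  \mathcal J(y^+,z^+)\lesssim\mathcal J(u_\varrho,z_\varrho)
  \lesssim h^{2s}\,\|\ub\|_{X^s}^2 .
\end{equation}
The matrices $\mathbf S_h^+$ and $\mathbf M_h^++h^2\mathbf K_h^+$ are
spectrally equivalent to $\operatorname{diag}(\mathbf M_h^+)$, uniformly
in $h$.
\end{theorem}

\begin{proof}
We use the classical perturbation argument mentioned in the introduction.
Let $B:L^2(\Omega)\to V_h^+$ be the Galerkin solution operator of
\eqref{state}. By \eqref{grisvard} and \eqref{standard},
$\|\nabla(A^{-1}z-Bz)\|\lesssim h\|z\|$. By duality,
$\|A^{-1}z-Bz\|\le c\,h^2\|z\|=c\sqrt\varrho\,\|z\|$. The quantities
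$\mathcal J(A^{-1}z,z)^{1/2}$ and $\mathcal J(Bz,z)^{1/2}$ thus differ at most
by the factor $1+c$, for all $z\in L^2(\Omega)$. Since $z^+$ minimizes the
latter, $\mathcal J(y^+,z^+)\le(1+c)^4\mathcal J(u_\varrho,z_\varrho)$. The
second estimate in \eqref{enrich} follows from Lemma~\ref{lem:smooth}, by
comparison with the pair $(\Pi_h\ub,-\Delta\Pi_h\ub)$.

We have $|D^k\zeta_j|\lesssim r^{\lambda_j-k}$ for $k\le2$. A direct estimate
on the triangles at the corner, and the usual interpolation estimate on all
others, give $\|\psi_j\|+h\|\nabla\psi_j\|\lesssim h^{1+\lambda_j}$. Let
$v=v_h+\sum_jc_j\psi_j$ with $v_h\in V_h$. On a triangle $T_j$ at the $j$-th
corner, $v-c_j\zeta_j$ is affine. The scaling argument of
Lemma~\ref{lem:wstar}, now applied to the $L^2$ distance from affine
functions, gives $\|v\|_{T_j}\gtrsim|c_j|\,h^{1+\lambda_j}$. Consequently,
\[
  \|v\|^2\simeq\|v_h\|^2+\sum_{j=1}^nc_j^2\,\|\psi_j\|^2,\qquad
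  \|\nabla v\|\lesssim h^{-1}\|v\|.
\]
As $\mathbf M_h$ is spectrally equivalent to its diagonal, the first relation
shows the same for $\mathbf M_h^+$. By the second, the eigenvalues $\xi$ of
$(\mathbf M_h^+)^{-1}\mathbf K_h^+$ are $\lesssim h^{-2}$. Hence
$1+h^4\xi^2\simeq1+h^2\xi\simeq1$, which proves the last assertion.
\end{proof}

The enriched matrices have only $n$ additional rows and columns, so a
multiplication still costs $O(N_h)$ operations. The diagonally
preconditioned MINRES method of \cite{LLSY} rests on the block preconditioner
of \cite{Zulehner} and on exactly the spectral equivalence just proved. It
therefore solves the enriched system to a relative accuracy $\varepsilon$ in
$O(N_h\ln\varepsilon^{-1})$ operations.

\section{Conclusions and outlook}\label{sec:concl}
With $\varrho=h^4$, the discrete state approximates the target to the order
$h^s$ on all Lipschitz polygons and polyhedra. Under \eqref{nonres}, the state
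attained by the discrete control does so only on convex ones. On non-convex
domains, convergence for all targets needs
$\varrho\gtrsim h^{8\lambda/(1+\lambda)}$, and uniformly near-minimal costs need
$\varrho\gtrsim h^{4\lambda}$. A small value of $\|u_{\varrho h}-\ub\|$ alone
therefore does not certify the computed control on such domains. Apart from
Corollary~\ref{cor:eigen} and \eqref{fixed}, the lower bounds are worst-case
statements, and a particular target may behave better.

We have not determined the exact order when $\lambda_e=\lambda_v<1$, where the
sum in Lemma~\ref{lem:harm} produces a logarithm. A counterpart of
Theorem~\ref{thm:enrich} for polyhedra is also left open, since the
singularities along an edge do not form a finite-dimensional space. Further
questions are the analogues of \eqref{main} for mass lumping, for graded
meshes with a variable $\varrho(x)$, and for control constraints.

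\end{document}
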